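# On the Minimax Sample Allocation for Training in Imagination

Claude

*Autonomous unpublished manuscript*

## Abstract

Training in imagination requires a dynamics model and a reward model, whose training samples compete for one budget. Timor et al. (2026) split this budget by minimizing an upper bound on return error, under power-law scaling and a contraction condition. We keep the power laws, drop the contraction condition, and determine the minimax return error up to factors that depend only on the dimension. We then characterize the split that minimizes this error. Over Lipschitz dynamics, the earlier bound can be loose by a power of the horizon, because a Lipschitz model that fits its samples accumulates error more slowly than its one-step error suggests. For example, take horizon $H$, state-action dimension $d$, and policy and closed-loop Lipschitz constants equal to one. Then $N$ transitions leave a dynamics term of order $H^{3/2-1/d}N^{-1/d}$, where the simulation lemma gives $H^2N^{-1/d}$. The optimal sample ratio changes accordingly, and the earlier rule can lose an unbounded factor in return error. We also treat random sampling, adaptive sampling, and policy optimization.

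## 1 Introduction

An agent needs two kinds of data before it can *train in imagination* (Sutton, 1990; Hafner et al., 2025). Transitions teach it to predict, and reward annotations teach it to score its predictions. Timor et al. (2026) ask how to divide a budget $B=c_{\rm dyn}N_{\rm dyn}+c_{\rm rew}N_{\rm rew}$ between the two when the worst-case model errors obey
$$\varepsilon_{\rm dyn}(N)=A_dN^{-\alpha},\qquad \varepsilon_{\rm rew}(N)=A_rN^{-\beta}.\tag{1}$$
Let $L_f,L_r,L_\pi$ be Lipschitz constants of the dynamics, reward, and policy, and let $L:=L_f(1+L_\pi)$. For $\gamma L<1$, their Lemma 1 bounds the return error by
$$\frac{\varepsilon_{\rm rew}}{1-\gamma}+\frac{\gamma L_r(1+L_\pi)}{(1-\gamma)(1-\gamma L)}\,\varepsilon_{\rm dyn},\tag{2}$$
and their Theorem 1 shows that the minimizer of (2) satisfies
$$\frac{N^*_{\rm dyn}}{N^*_{\rm rew}}=\frac\alpha\beta\cdot\frac{\gamma L_r(1+L_\pi)}{1-\gamma L}\cdot\frac{c_{\rm rew}}{c_{\rm dyn}}\cdot\frac{\varepsilon^*_{\rm dyn}}{\varepsilon^*_{\rm rew}}.\tag{3}$$

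This leaves three questions. Does (2) describe the best error that the samples allow? What replaces it when $\gamma L\ge1$, a case that Timor et al. leave open? And which split minimizes the error itself?

**Our contribution.**

1. **Error accumulation.** Lemma 1 generalizes (2). Corollary 1 uses it to show that Lipschitz interpolation beats (2) by a power of the time over which errors accumulate.
2. **Minimax return error.** Theorem 1 gives matching upper and lower bounds in all Lipschitz constants, the discount factor, and both sample counts. It holds for all $\alpha,\beta>0$ and needs no contraction condition.
3. **Budget allocation.** Theorem 2 gives the counterpart of (3), up to constants, for the exact minimizer of the minimax error.
4. **Other protocols.** Propositions 1–3 cover uniformly random samples, adaptive samples with time-varying policies, and the suboptimality of the trained policy.

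**Notation.** The state and action spaces $\mathcal S,\mathcal A$ are the Euclidean unit balls of $\mathbb R^{d_s},\mathbb R^{d_a}$, with $d_s,d_a\ge1$ and $d:=d_s+d_a$. Fix $\gamma\in[1/2,1)$, $L_f,L_r>0$, $L_\pi\ge0$, and an initial state $s_0$. We give $\mathcal S\times\mathcal A$ the metric $\|s-s'\|+\|a-a'\|$. The classes $\mathcal F,\mathcal R,\Pi$ consist of all $L_f$-Lipschitz dynamics $\mathcal S\times\mathcal A\to\mathcal S$, all $L_r$-Lipschitz rewards, and all $L_\pi$-Lipschitz policies. The return is $J(\pi,f,r):=\sum_{t\ge0}\gamma^tr(s_t,a_t)$, where $a_t=\pi(s_t)$ and $s_{t+1}=f(s_t,a_t)$. A *time-varying policy* uses some $\pi_t\in\Pi$ at time $t$. Set
$$\overline L:=\max\{L,1\},\qquad \underline L:=\min\{L,1\},\qquad p:=\frac1{1+L_\pi},\qquad q:=1-p .$$
Unless stated otherwise, the constants $C$ and those hidden by $\lesssim,\gtrsim,\asymp$ depend only on $d$.

## 2 Related work

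Simulation lemmas convert one-step model error into return error. Kearns and Singh (2002) prove the original version, Lobel and Parr (2024) make it tight in total variation, and Asadi et al. (2018) treat Lipschitz models. Recent analyses of world models continue to bound the rollout error by $\varepsilon_{\rm dyn}\sum_{j<t}L^j$ (Song and Cai, 2026; Fang et al., 2026). For $\gamma L>1$, value functions are Hölder continuous with critical exponent $\log(1/\gamma)/\log L$ (Bernstein and Shimkin, 2010; Maran et al., 2023). That exponent reappears below and is not ours. Unlike bounds based on one-step error, Corollary 1 uses the agreement of the model with the environment at the samples.

Worst-case recovery of a Lipschitz function from $N$ values is classical, and its uniform error has order $N^{-1/d}$ (Sukharev, 1978; Traub et al., 1988). We borrow the midpoint estimator and the hidden-bump argument from this literature. Lipschitz interpolation is also an established method of system identification (Milanese and Novara, 2004; Huang et al., 2023), and Yuan and Liu (2026) give minimax budgets for recovering Lipschitz vector fields from noisy readouts. Unlike these recovery results, Theorem 1 concerns returns and determines their dependence on the horizon.

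Our sample locations adapt an idea of Le and Solomon (2019). They sparsify Euclidean $(1+\epsilon)$-spanners by placing Steiner points on hyperplanes at spacing $\sqrt\epsilon$, and Bhore and Tóth (2022) prove matching lower bounds for that problem. Here the short paths serve to compare two Lipschitz maps. We know of no earlier use of this geometry to bound rollout error.

## 3 Properties of interpolating models for training in imagination

Must a model pay its full one-step error at every step? The proof of (2) compares $f$ and $\hat f$ at the imagined point and pays for their disagreement there. One can instead pass through a sample, where the two maps agree, and pay only for the detour. As the real and imagined rollouts separate, more samples lie nearly between them, and the detour shrinks.

**Definition 1 (Drift).** A map $\hat f:\mathcal S\times\mathcal A\to\mathcal S$ has *drift $\delta$ above scale $E$* relative to $f$ if, for every $v\ge E$,
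$$\|s-s'\|\le pv,\quad\|a-a'\|\le qv\quad\Longrightarrow\quad\|f(s,a)-\hat f(s',a')\|\le L_fv+\delta .$$

**Lemma 1 (Simulation with drift).** *Let $r\in\mathcal R$ and $\|\hat r-r\|_\infty\le\varepsilon_{\rm rew}$, and let $\hat f$ have drift $\delta$ above scale $E$. For every initial state and every time-varying policy,*
$$|J(\pi,f,r)-J(\pi,\hat f,\hat r)|\le\frac{\varepsilon_{\rm rew}}{1-\gamma}+L_r\sum_{t\ge1}\gamma^t\min\Big\{4,\ L\overline L^{\,t-1}E+\frac\delta p\sum_{j=0}^{t-1}L^j\Big\}.\tag{4}$$

*Proof.* See Appendix A.1.

For $f\in\mathcal F$, every model has drift $\varepsilon_{\rm dyn}=\|\hat f-f\|_\infty$ above scale $0$, so (4) contains (2). The next lemma supplies samples that make the drift much smaller above a positive scale.

**Lemma 2 (Short detours).** *Let $D\ge0$, $\delta>0$, and $D+\delta\le2$. The unit ball of $\mathbb R^n$ contains a set $Y$ with*
$$|Y|\le n(10\sqrt n)^n\,\delta^{-n}(1+D/\delta)^{-(n+1)/2}$$
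*such that, for all $x,x'$ in the ball, some $y\in Y$ satisfies*
$$\|x-y\|+\|y-x'\|\le\max\{\|x-x'\|,D\}+\delta.\tag{5}$$

*Proof.* See Appendix A.2.

To combine the lemmas, define
$$T:=\frac1{\max\{1-\gamma,\ 1-\min(L,1/L)\}},\qquad \Gamma:=(1+pT)^{\frac{d_s+1}{2d}}(1+qT)^{\frac{d_a+1}{2d}},$$
$$W(x):=\sum_{t\ge0}\gamma^t\min\{1,\overline L^{\,t}x\}.$$
Errors accumulate for about $T$ steps before discounting, contraction, or expansion takes over. The factor $\Gamma$ is the gain from interpolation, and $W(x)$ is the discounted cost of a separation $x$.

**Corollary 1 (Return error of interpolating models).** *For every $N\ge1$ there is a set $X\subset\mathcal S\times\mathcal A$ of at most $N$ points with the following property. If $f,\hat f\in\mathcal F$ agree on $X$, and $r,\hat r,\pi$ are as in Lemma 1, then*
$$|J(\pi,f,r)-J(\pi,\hat f,\hat r)|\le\frac{\varepsilon_{\rm rew}}{1-\gamma}+C\,L_r\underline L\;W\!\Big(\frac T\Gamma N^{-1/d}\Big).\tag{6}$$

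*Proof.* See Appendix A.3.

The factor $\Gamma$ cannot be obtained from the one-step error alone. The best uniform error over $\mathcal F$ has order $L_fN^{-1/d}$ for large $N$, and the dynamics coefficient in (2) is attained when a locally linear map is shifted by a small constant. Such a shift, however, does not fit the samples.

## 4 The optimal sample allocation for minimax return error

As in Timor et al. (2026), a transition sample is a triple $(s,a,f(s,a))$, and the samples buy models with the accuracies in (1). A *scheme* chooses a set $X$ of at most $N_{\rm dyn}$ points. It observes $f|_X$, and it receives a dynamics model $\tilde f$ and a reward model $\tilde r$ that are arbitrary subject to
$$\|\tilde f-f\|_\infty\le\varepsilon_{\rm dyn}(N_{\rm dyn}),\qquad\|\tilde r-r\|_\infty\le\varepsilon_{\rm rew}(N_{\rm rew}).$$
It then predicts a return $\hat J(\pi)$ for each policy, by any deterministic rule. The minimax return error is
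$$\mathrm{Err}(N_{\rm dyn},N_{\rm rew}):=\inf_{\rm schemes}\ \sup_{f\in\mathcal F,\ r\in\mathcal R,\ \tilde f,\ \tilde r}\ \sup_{\pi\in\Pi}|J(\pi,f,r)-\hat J(\pi)|.$$
The bound (2) analyzes the scheme that rolls out $(\tilde f,\tilde r)$. Define
$$\varepsilon_{\rm eff}(N):=\min\Big\{\varepsilon_{\rm dyn}(N),\ \frac{L_fN^{-1/d}}\Gamma\Big\},\qquad E_N:=\frac{T\varepsilon_{\rm eff}(N)}{L_f},\qquad\Psi(N):=L_r\underline L\,W(E_N).$$

**Theorem 1 (Minimax return error).** *For all integers $N_{\rm dyn}\ge1$ and all $N_{\rm rew}>0$,*
$$\mathrm{Err}(N_{\rm dyn},N_{\rm rew})=\frac{\varepsilon_{\rm rew}(N_{\rm rew})}{1-\gamma}+\Delta(N_{\rm dyn}),\qquad\text{where}\quad\Delta(N)\asymp\Psi(N).$$
*An error of at most $\varepsilon_{\rm rew}/(1-\gamma)+C\Psi$ is achieved by rolling out a single model and scoring it with $\tilde r$. The model is either $\tilde f$ or an interpolant from Corollary 1.*

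*Proof.* See Appendix A.4.

To read off $\Psi$, note that $W(x)=x/(1-\gamma)$ for $L\le1$ and $x\le1$. For $L>1$ and $0<x<1$,
$$W(x)=x\sum_{t<\tau}(\gamma L)^t+\frac{\gamma^\tau}{1-\gamma},\qquad\tau:=\lceil\log_L(1/x)\rceil.\tag{7}$$
If $\gamma L<1$, then $W(x)/x\to1/(1-\gamma\overline L)$ as $x\to0$. In this case $\underline L\asymp\gamma L$ and $(1-\gamma\overline L)/T\asymp(1-\gamma)(1-\gamma L)$, each within a factor of $2$. Hence, for large $N$,
$$\Psi(N)\asymp\frac{\gamma L_r(1+L_\pi)}{(1-\gamma)(1-\gamma L)}\,\varepsilon_{\rm eff}(N).\tag{8}$$
So (2) becomes tight once $\varepsilon_{\rm dyn}$ is replaced by $\varepsilon_{\rm eff}$. If (1) is a guarantee for learning every $f\in\mathcal F$, then $\varepsilon_{\rm eff}\lesssim\varepsilon_{\rm dyn}/\Gamma$ for large $N$. If prior knowledge makes $\alpha>1/d$, then (2) is eventually optimal up to constants.

**Theorem 2 (Minimax dynamics-to-reward sample ratio).** *Let $(N^*_{\rm dyn},N^*_{\rm rew})$ minimize $\mathrm{Err}$ over integers $N_{\rm dyn}\ge1$ and reals $N_{\rm rew}>0$ with $c_{\rm dyn}N_{\rm dyn}+c_{\rm rew}N_{\rm rew}=B$. Let stars denote values at this minimizer. Suppose that $N^*_{\rm dyn}\ge2$ and $E_{N^*_{\rm dyn}}\le1/2$, as holds for all large $B$. Then the spending ratio $\xi:=c_{\rm dyn}N^*_{\rm dyn}/(c_{\rm rew}N^*_{\rm rew})$ satisfies*
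$$\min\{1,\xi\}\asymp\min\Big\{1,\ \frac{(1-\gamma)\Psi^*}{\varepsilon^*_{\rm rew}}\Big\}.\tag{9}$$
*Both minima can be dropped when $\xi$ is below a constant $\xi_0>0$. In that case, if $\gamma L<1$ and $B$ is large,*
$$\frac{N^*_{\rm dyn}}{N^*_{\rm rew}}\asymp\frac{\gamma L_r(1+L_\pi)}{1-\gamma L}\cdot\frac{c_{\rm rew}}{c_{\rm dyn}}\cdot\frac{\varepsilon^*_{\rm eff}}{\varepsilon^*_{\rm rew}}.\tag{10}$$
*The constants, including $\xi_0$, depend only on $d,\alpha,\beta$ and, when $\gamma L>1$, on $(L-1)/(1-\gamma)$.*

*Proof.* See Appendix A.5.

**Planning horizon.** Let $L=1$, $H:=1/(1-\gamma)$, and $\varepsilon_{\rm dyn}(N)=L_fN^{-1/d}$, so that $T=H$. For large $N$, the dynamics term has the following order.

| Bound | Dynamics term |
|---|---|
| Equation (2) | $L_rH^2N^{-1/d}$ |
| Theorem 1, $L_\pi=0$ | $L_rH^{2-(d_s+1)/(2d)}N^{-1/d}$ |
| Theorem 1, $L_\pi=1$ | $L_rH^{3/2-1/d}N^{-1/d}$ |

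In the last row, the number of transitions needed for a given accuracy falls by a factor of order $H^{(d+2)/2}$. If moreover $d_s=d_a=1$, dynamics errors do not compound at all.

**Sample costs.** In the same setting, let $\beta=1/d$. For large $N_{\rm dyn}$, (8) gives $\mathrm{Err}\asymp k_rN_{\rm rew}^{-1/d}+k_fN_{\rm dyn}^{-1/d}$, with coefficients such that (2) is the same expression with $\Gamma k_f$ in place of $k_f$. When rewards are expensive enough for (10) to apply, (3) overstates the optimal ratio by a factor of order $\Gamma^{d/(d+1)}$.

The error can suffer too. If $k_rc_{\rm rew}^{1/d}=k_fc_{\rm dyn}^{1/d}$, then (3) spends only a fraction $1/(1+\Gamma^{d/(d+1)})$ of the budget on rewards. Its reward term alone exceeds the minimax error of an even split by a factor of order $\Gamma^{1/(d+1)}$, which is unbounded as $\gamma\to1$.

**Expanding dynamics.** Fix all parameters except $B$. If $\gamma L>1$, then (7) shows that $\Psi$ has order $\varepsilon_{\rm eff}^\theta$, where $\theta:=\log(1/\gamma)/\log L$. Solving (9) gives
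$$N^*_{\rm dyn}=\Theta\big(B^{\min\{1,\,(1+\beta)/(1+\alpha')\}}\big),\qquad\alpha':=\theta\max\{\alpha,1/d\}.$$
Transitions therefore receive a vanishing share of the budget exactly when $\alpha'>\beta$. For $\gamma L<1$ the same holds with $\theta=1$. At $\gamma L=1$, $\Psi$ has order $\varepsilon_{\rm eff}\log(1/\varepsilon_{\rm eff})$.

## 5 Random samples, adaptive samples, and policy optimization

The gain $\Gamma$ does not require a designed sample set.

**Proposition 1 (Random samples).** *Let $X$ consist of $N$ independent uniform points of $\mathcal S\times\mathcal A$, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$, the conclusion of Corollary 1 holds for $X$, with $N^{-1/d}$ replaced by $(\log(2N/\zeta)/N)^{1/d}$.*

*Proof.* See Appendix A.6.

Our upper bounds hold for all initial states and time-varying policies at once. For that guarantee, adaptive sampling does not improve the order.

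**Proposition 2 (Adaptive samples).** *Allow a scheme to choose each sample location after seeing $\tilde f,\tilde r$ and the earlier samples. Measure its error over all initial states and time-varying policies. If $1/\Lambda\le L_f\le\Lambda$, the minimax error minus $\varepsilon_{\rm rew}/(1-\gamma)$ has order $\Psi(N_{\rm dyn})$, with constants depending only on $d$ and $\Lambda$.*

*Proof.* See Appendix A.7.

The same expression governs the quality of the trained policy.

**Proposition 3 (Policy optimization).** *Let a scheme of Section 4 output a deterministic policy $\hat\pi$, which may depend arbitrarily on the history of states. Its loss is $\sup_\pi J(\pi,f,r)-J(\hat\pi,f,r)$, with the supremum over all policies. Compute $\varepsilon_{\rm eff}$ and $\Psi$ with $L_\pi=0$. If $\varepsilon_{\rm rew}\le L_r$ and $\varepsilon_{\rm eff}\le(1-\gamma)L_f$, the minimax loss is $\asymp\varepsilon_{\rm rew}/(1-\gamma)+\Psi(N_{\rm dyn})$.*

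*Proof.* See Appendix A.8.

## 6 Discussion

Two models with the same one-step error can have return errors that differ by a power of the horizon. The gain is large when $\gamma$ and $L$ are both near $1$. It requires a model that respects the Lipschitz bound and fits its samples, and a residual of size $\epsilon$ on the samples adds at most $\epsilon$ to the drift.

The results concern deterministic dynamics and exact transition samples, and the constants are not optimized. When transitions take most of the budget, (9) determines $N^*_{\rm dyn}$ up to constants but not the small remainder spent on rewards. Adaptive sampling for stationary policies alone remains open.

## References

- K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.
- A. Bernstein, N. Shimkin. Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. *Machine Learning*, 2010.
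- S. Bhore, C. D. Tóth. Euclidean Steiner spanners: light and sparse. arXiv:2206.09648, 2022.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- K. Fang, Y. Yao, L. Cheng. ATLAS: aligned transport of latent structure for reliable world model planning. arXiv:2609.36333, 2026.
- D. Hafner, J. Pasukonis, J. Ba, T. Lillicrap. Mastering diverse control tasks through world models. *Nature*, 2025.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- J. W. Huang, S. Roberts, J.-P. Calliess. Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039, 2023.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- H. Le, S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.
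- S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. *RLC*, 2024.
- D. Maran, A. M. Metelli, M. Restelli. Tight performance guarantees of imitator policies with continuous actions. *AAAI*, 2023.
- M. Milanese, C. Novara. Set membership identification of nonlinear systems. *Automatica*, 2004.
- X. Song, Z. Cai. Understanding rollout error in graph world models. arXiv:2606.27780, 2026.
- A. G. Sukharev. Optimal method of constructing best uniform approximations for functions of a certain class. *USSR Computational Mathematics and Mathematical Physics*, 1978.
- R. S. Sutton. Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. *ICML*, 1990.
- N. Timor, R. Shwartz-Ziv, M. Goldblum, Y. LeCun, D. Harel. On training in imagination. arXiv:2605.06732, 2026.
- J. F. Traub, G. W. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
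- Y. Yuan, J. Liu. When can world models recover physical laws? arXiv:2610.06877, 2026.

## Appendix A: Full proofs

We have $1\le T\le1/(1-\gamma)$, so $\gamma^T\ge1/4$. The function $W$ is nondecreasing, and $W(cx)\le cW(x)$ for $c\ge1$. Several proofs distinguish two cases.

*Slow case: $L\le1+(1-\gamma)/2$.* Here $L\le5/4$ and
$$1-\gamma\overline L\ge\frac{1-\gamma}2,\qquad1-\gamma L\ge\frac1{2T},\qquad\frac x{1-\gamma}\le W(x)\le\frac{2x}{1-\gamma}\quad(0\le x\le1).\tag{11}$$
For the middle inequality, if $L\le1$ then $1-\gamma L\ge\max\{1-\gamma,1-L\}=1/T$. If $L>1$, then $1/T=1-\gamma$ and the first inequality applies.

*Fast case: $L>1+(1-\gamma)/2$.* Here $1-1/L\ge\frac25(1-\gamma)$, so $1-1/L\ge1/(3T)$. Therefore
$$\sum_{j\ge0}L^{-j}\le3T,\qquad L\Big(1-\frac1{3T}\Big)\ge1.\tag{12}$$

### A.1 Proof of Lemma 1

Let $(s_t,a_t)$ and $(\hat s_t,\hat a_t)$ be the two rollouts, and put $v_t:=\|s_t-\hat s_t\|/p$. Since $L_\pi p=q$, we have $\|a_t-\hat a_t\|\le qv_t$. Let
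$$m_t:=\overline L^{\,t}E+\frac\delta p\sum_{j<t}L^j\ \ge E .$$
Then $v_0=0\le m_0$. If $v_t\le m_t$, Definition 1 with $v=m_t$ gives
$$v_{t+1}\le Lm_t+\frac\delta p=L\overline L^{\,t}E+\frac\delta p\sum_{j\le t}L^j\le m_{t+1}.$$
By induction this holds for all $t$. The rewards at time $t$ differ by at most $\varepsilon_{\rm rew}+L_r\min\{4,v_t\}$, and summing gives (4). ∎

### A.2 Proof of Lemma 2

Put $\ell:=D+\delta$ and $\omega:=\sqrt{\ell\delta}\le\ell$. For each $i\le n$, take the axis-parallel lattice with spacing $\ell/(2\sqrt n)$ in coordinate $i$ and spacing $\omega/(2\sqrt n)$ in the others. Intersect the union of these lattices with $[-2,2]^n$, and let $Y$ be its projection onto the unit ball. Then $|Y|\le n(10\sqrt n)^n/(\ell\omega^{n-1})$, which is the stated bound.

The points $y\in\mathbb R^n$ satisfying (5) form an ellipsoid $O$ centered at $o=(x+x')/2$. Let $e$ be a unit vector along $x'-x$, chosen arbitrarily if $x=x'$. The semi-axis along $e$ is at least $\ell/2$. With $D':=\max\{\|x-x'\|,D\}$, the other semi-axes are at least $\frac12\sqrt{(D'+\delta)^2-D'^2}\ge\omega/2$. By convexity,
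$$o+te+z\in O\qquad\text{whenever }|t|\le\ell/4,\ \|z\|\le\omega/4.\tag{13}$$
Choose $i$ with $|e_i|\ge1/\sqrt n$. The $i$th coordinate of $o+te$ sweeps an interval of length at least $\ell/(2\sqrt n)$, so for some $|t|\le\ell/4$ it is a multiple of that spacing. Rounding the other coordinates to the $i$th lattice moves the point by at most $\omega/4$. This gives a lattice point in $O\cap[-2,2]^n$. Projecting it onto the unit ball increases neither its distance to $x$ nor its distance to $x'$. ∎

### A.3 Proof of Corollary 1

We first show that drift $2L_fE/T$ above a scale $E\le1$ implies
$$|J(\pi,f,r)-J(\pi,\hat f,\hat r)|\le\frac{\varepsilon_{\rm rew}}{1-\gamma}+8L_r\underline L\,W(E).\tag{14}$$
The second argument of the minimum in (4) is now $LE\big(\overline L^{\,t-1}+\frac2T\sum_{j<t}L^j\big)$. In the fast case it is at most $7L^tE$ by (12), which gives (14). In the slow case, (11) bounds its discounted sum by
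$$LE\Big(\frac1{1-\gamma\overline L}+\frac2{T(1-\gamma)(1-\gamma L)}\Big)\le\frac{6LE}{1-\gamma}\le8\underline L\,W(E).$$

For $E>1$, (14) holds as soon as $f,\hat f\in\mathcal F$ agree at one point. Indeed, any value of $f$ is then within $8L_f$ of any value of $\hat f$. So $\min\{4,v_t\}\le8\underline L$ in Appendix A.1, while $W(E)=1/(1-\gamma)$.

For $E\le1$, apply Lemma 2 in $\mathcal S$ with $(D,\delta)=(pE,E/T)$ and in $\mathcal A$ with $(qE,E/T)$. The product $X$ of the two sets has $|X|\le(C_1T/(E\Gamma))^d$ for some $C_1=C_1(d)\ge1$. Let $v\ge E$, $\|s-s'\|\le pv$, and $\|a-a'\|\le qv$. Choose $z\in X$ whose two components satisfy (5). Since $f(z)=\hat f(z)$,
$$\|f(s,a)-\hat f(s',a')\|\le\|f(s,a)-f(z)\|+\|\hat f(z)-\hat f(s',a')\|\le L_f\Big(pv+qv+\frac{2E}T\Big).$$
Thus $\hat f$ has drift $2L_fE/T$ above scale $E$.

Take $E=C_1TN^{-1/d}/\Gamma$. Use the set $X$ if $E\le1$, and a single point otherwise. Then $|X|\le N$, and (14) gives (6). ∎

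### A.4 Proof of Theorem 1

Write $N=N_{\rm dyn}$.

**Separating the two terms.** For a sample set $X$, let $2\Delta_X$ be the supremum of $J(\pi,f_1,r)-J(\pi,f_0,r)$. The supremum is over $\pi\in\Pi$, $r\in\mathcal R$, and pairs $f_0,f_1\in\mathcal F$ that agree on $X$ and satisfy $\|f_1-f_0\|_\infty\le2\varepsilon_{\rm dyn}$.

Two environments consistent with the same observations have returns within $2\varepsilon_{\rm rew}/(1-\gamma)+2\Delta_X$ of each other. Predicting the midpoint of the consistent returns therefore has error at most $\varepsilon_{\rm rew}/(1-\gamma)+\Delta_X$.

Conversely, $(f_1,r+\varepsilon_{\rm rew})$ and $(f_0,r-\varepsilon_{\rm rew})$ are both consistent with $\tilde f=(f_0+f_1)/2$ and $\tilde r=r$, so no rule does better. This proves the identity with $\Delta(N):=\inf_{|X|\le N}\Delta_X$.

**Upper bound.** If $\varepsilon_{\rm eff}=\varepsilon_{\rm dyn}$ and $E_N\le1$, then $\tilde f$ has drift $L_fE_N/T$ above scale $E_N$, and (14) applies. Otherwise $W(E_N)=W(TN^{-1/d}/\Gamma)$, because the two arguments are equal or both exceed $1$. Then Corollary 1 applies. Either way, $\Delta(N)\lesssim\Psi(N)$.

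**A norm for the lower bound.** For a constant $\kappa\in(0,1/2]$ to be chosen, set
$$E:=\kappa\min\{1,E_N\},\quad\delta:=\frac E{12T},\quad\ell_s:=pE+2\delta,\quad\ell_a:=qE+2\delta,\quad\eta_s:=\frac\delta{\ell_s},\quad\eta_a:=\frac\delta{\ell_a}.$$
Then
$$\eta_s,\eta_a\le\tfrac12,\qquad p\eta_s,\ q\eta_a\le\delta/E,\qquad L_f\delta\le\varepsilon_{\rm dyn},\qquad W(E)\ge\kappa W(E_N).\tag{15}$$
Write $s=(x,y)$ and $a=(u,w)$, where $x$ and $u$ are the first coordinates. Define
$$|(s,a)|_*:=\max\big\{\eta_s|x|,\ \tfrac12\sqrt{\eta_s}\|y\|,\ \eta_a|u|,\ \tfrac12\sqrt{\eta_a}\|w\|\big\}.$$
The open $|\cdot|_*$-ball of radius $\delta$ lies in an open box with half-sides $\ell_s$, $2\sqrt{\ell_s\delta}$, $\ell_a$, $2\sqrt{\ell_a\delta}$ in the $x,y,u,w$ coordinates, respectively. Each half-side is at most $2E$. Since $d\ge2$ and $E\le\kappa TN^{-1/d}/\Gamma$, the volume of the box is at most
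$$(4\delta)^d(2+12pT)^{\frac{d_s+1}2}(2+12qT)^{\frac{d_a+1}2}\le\Big(\frac{4E\Gamma}T\Big)^d\le\frac{(4\kappa)^d}N.\tag{16}$$
For $\mu,\nu\ge0$ and $\eta\in(0,1]$, we also have
$$\Big((1-\eta)\mu+\max\{\eta\mu,\tfrac12\sqrt\eta\,\nu\}\Big)^2+\frac{\nu^2}4\le\mu^2+\nu^2.\tag{17}$$
This is immediate if the maximum is $\eta\mu$. Otherwise it follows from Cauchy–Schwarz and $(1-\eta)^2+\eta\le1$.

**Two indistinguishable environments.** Fix $X$ with $|X|\le N$. After a reflection, we may assume that the first coordinate of $s_0$ is nonpositive. Let $h:=1/(2\sqrt d)$ and $\kappa:=h/16$. Every side of the box is at most $h$. By (16), the cube $[0,h]^d$ therefore contains a grid of at least $(h/2)^dN/(4\kappa)^d\ge4N$ disjoint translates of the box.

At least three quarters of these translates miss $X$. Let $z^*=(s^*,a^*)$ be the center of one that does, with first coordinates $x^*,u^*$. Then $\|s^*\|,\|a^*\|\le1/2$ and $x^*\ge\ell_s$. For $i\in\{s,a\}$ and $\sigma\in\{0,1\}$, define
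$$\phi_i(t):=t_+-\eta_i\min\{t_+,\ell_i\},\qquad b(z):=(\delta-|z-z^*|_*)_+,$$
$$g_\sigma(s,a):=\phi_s(x-x^*)+\phi_a(u-u^*)+\sigma b(s,a),\qquad f_\sigma:=s^*+\min\{p/2,\ L_fg_\sigma\}\,e_1 .$$

On the slab $|x-x^*|\le\ell_s$, the term $\phi_s$ is $(1-\eta_s)$-Lipschitz. Since $b$ is $1$-Lipschitz for $|\cdot|_*$, (17) shows that $g_\sigma$ is $1$-Lipschitz in $s$ there. On either side of the slab, $b=0$ and $\phi_s$ is $1$-Lipschitz. By continuity, $g_\sigma$ is $1$-Lipschitz in $s$ everywhere. The same argument applies in $a$. Hence $f_0,f_1\in\mathcal F$. They agree on $X$ and differ by at most $L_f\delta\le\varepsilon_{\rm dyn}$.

**The return gap.** Take
$$r(s,a):=L_r(x+u),\qquad\pi(s):=a^*+q\min\{(x-x^*)_+/p,\ 1/2\}\,e_1 .$$
These belong to $\mathcal R$ and $\Pi$. Both dynamics send $s_0$ to $s^*$, and under $f_0$ the rollout then stays at $z^*$. Under $f_1$, it is at $(s^*+pv_te_1,\ a^*+qv_te_1)$ for $t\ge1$, where $v_1=0$ and $v_t\in[0,1/2]$. The return gap is $L_r\sum_{t\ge1}\gamma^tv_t$.

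By (15), the three terms of $g_1$ at this point fall short of $pv_t$, $qv_t$, and $\delta$ by at most $\delta\min\{v_t/E,1\}$ each. Therefore
$$v_{t+1}\ge\min\Big\{\tfrac12,\ L\big(v_t+\delta-3\delta\min\{v_t/E,1\}\big)\Big\}.\tag{18}$$

*Slow case.* Let $\lambda:=\underline L(1-1/(3T))$, so that $1-\gamma\lambda\le3/T$. Since $3\delta/E\le1/(3T)$, (18) gives $v_{t+1}\ge\min\{1/2,\lambda v_t+L\delta\}$. The linear recursion without the cap stays below $3TL\delta=LE/4<1/2$, so $v_t$ dominates it. By (11),
$$\sum_{t\ge1}\gamma^tv_t\ge\frac{\gamma^2L\delta}{(1-\gamma)(1-\gamma\lambda)}\ge\frac{LE}{144(1-\gamma)}\ge\frac{\underline L\,W(E)}{288}.$$

*Fast case.* By (12) and (18), $v_{t+1}\ge\min\{1/2,v_t+\delta\}$. So $v_t$ is nondecreasing, and $v_{t_0}\ge E$ at $t_0:=1+\lceil12T\rceil\le14T$. Until the cap is reached, (18) also gives $v_{t+1}\ge L(v_t-2\delta)$. Using (12) again,
$$v_{t_0+j}\ge\min\{\tfrac12,\ L^j(E-6T\delta)\}=\tfrac12\min\{1,L^jE\}.$$
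Thus $\sum_t\gamma^tv_t\ge4^{-14}W(E)/2$.

In both cases (15) yields $\Delta_X\gtrsim\Psi(N)$, and $X$ was arbitrary. ∎

### A.5 Proof of Theorem 2

As $B\to\infty$, the minimum error tends to $0$, whereas $\Delta(N)>0$ for each $N$. So $N^*:=N^*_{\rm dyn}\to\infty$, and the hypotheses hold for large $B$.

Let $\chi:=(L-1)_+/(1-\gamma)$, which is at most $2$ if $\gamma L\le1$. We claim that
$$W(cx)\le c^{1/(1+2\chi)}W(x)\qquad(0<c\le1,\ 0<x\le1/2).\tag{19}$$
For $L\le1$, $W$ is linear on this range. For $L>1$, the first term in (7) equals $xW'(x)$ almost everywhere, and it is at least
$$\gamma^\tau x\,\frac{L^\tau-1}{L-1}\ge\frac{\gamma^\tau}{2(L-1)}.$$
The second term is therefore at most $2\chi\,xW'(x)$. Hence $xW'(x)\ge W(x)/(1+2\chi)$, and integrating gives (19).

For $K\ge1$ we have $K^{-\max\{\alpha,1/d\}}\le E_{KN}/E_N\le K^{-\min\{\alpha,1/d\}}$. Theorem 1 and (19) now give an integer $K\ge2$, depending only on the permitted parameters, such that
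$$\Delta(KN^*)\le\tfrac12\Delta(N^*).$$
Theorem 1 also gives $\Delta(\lceil N^*/2\rceil)\lesssim\Psi^*$.

Put $R^*:=\varepsilon^*_{\rm rew}/(1-\gamma)$. Replacing $N^*$ by $(1+t)N^*$ at fixed budget multiplies the reward term by $(1-t\xi)^{-\beta}$. Comparing the minimizer with $\lceil N^*/2\rceil\le2N^*/3$ gives
$$R^*\big(1-(1+\xi/3)^{-\beta}\big)\le\Delta(\lceil N^*/2\rceil)\lesssim\Psi^* .$$
Thus $\min\{1,\xi\}\lesssim\Psi^*/R^*$. If $\xi>\xi_0:=1/(2K)$, both sides of (9) therefore have order $1$.

If $\xi\le\xi_0$, then $KN^*$ is feasible, and comparing with it gives
$$\tfrac12\Delta(N^*)\le R^*\big((1-K\xi)^{-\beta}-1\big)\lesssim\xi R^* .$$
Hence $\xi\asymp\Psi^*/R^*$. This proves (9) and its version without minima. Substituting (8) gives (10). ∎

### A.6 Proof of Proposition 1

We use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a class of sets of VC dimension $V\ge1$, with probability at least $1-\zeta$, $N$ independent draws meet every member whose probability is at least $C_0V\log(2N/\zeta)/N$. Here $C_0$ is an absolute constant.

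The ellipsoid $O$ of Appendix A.2 meets the unit ball in volume $\gtrsim\ell\omega^{n-1}$. To see this, note that a ball of radius at most $1$ centered in the unit ball has at least a fraction $2^{-n}$ of its volume inside the unit ball. If $\|x-x'\|\ge\ell/2$, then (13) gives at least $\ell/\omega$ disjoint open balls of radius $\omega/4$ in $O$, centered on $[x,x']$. Otherwise $O$ contains the ball of radius $\ell/4$ around $x$.

For $E\le1$, each product of two ellipsoids used in Appendix A.3 therefore has probability $\gtrsim(E\Gamma/T)^d$. These products are defined by two quadratic inequalities, so their VC dimension is bounded in terms of $d$. Take $E=C(T/\Gamma)(\log(2N/\zeta)/N)^{1/d}$ with $C$ large.

If $E\le1$, then with probability at least $1-\zeta$ the set $X$ meets all these products, and Appendix A.3 gives (14). If $E>1$, then (14) needs only one sample. ∎

### A.7 Proof of Proposition 2

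The upper bound in Appendix A.4 already covers all initial states and time-varying policies. For the lower bound we reuse (15)–(17) and $r=L_r(x+u)$, with $\kappa=\kappa(d,\Lambda)$ small. Constants may depend on $d$ and $\Lambda$. This time $f_0$ must be fixed before $X$ is known.

**Construction.** Let $n:=\lceil2\Lambda\rceil$. Use the *ordinary labels* $j\in\{0,\dots,n-1\}^{d_s-1}$ and one extra label $\star$. Assign them distinct, equally spaced points $u_j\in[-1/2,1/2]$. Let $Q:=[-\rho,\rho]\times[0,\rho]^{d_s-1}$, and let $P$ be the projection onto $Q$. Choose $\rho=\rho(d,\Lambda)\le1/(4\sqrt d)$ so small that the slabs $I_j:=\{|u-u_j|\le\rho\}$ are at least $\Lambda\operatorname{diam}Q$ apart. We require $\kappa\le\rho/4$.

Given $X$, let $Z$ be the union of $X$ with the complement of the interiors of the ordinary slabs. Put $b(z):=\min\{\delta,\inf_{z'\in Z}|z-z'|_*\}$, and define
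$$f_\sigma:=\begin{cases}P\big(L_f[(1-\eta_s)x+(1-\eta_a)(u-u_j)+\sigma b],\ (y+\rho j)/n\big)&\text{on }I_j,\ j\ne\star,\\ P\big(L_f[x+u-u_\star],\ 0\big)&\text{on }I_\star.\end{cases}$$
The values on the slab boundaries depend on neither $\sigma$ nor $w$. Interpolate them linearly in $u$ between slabs, and extend them constantly in $u$ beyond the outermost slabs.

By (17), $1/n\le L_f/2$, and the spacing of the slabs, both maps are $L_f$-Lipschitz in $s$ and in $a$ separately. So they lie in $\mathcal F$. They agree on $X$ and differ by at most $\varepsilon_{\rm dyn}$.

The map $f_0$ does not depend on $X$. Let $X$ be the set that the scheme queries on $f_0$ when $\tilde f=f_0$ and $\tilde r=r$. Then $(f_0,r-\varepsilon_{\rm rew})$ and $(f_1,r+\varepsilon_{\rm rew})$ produce the same observations. It remains to find an initial state and a policy with $J(\pi,f_1,r)-J(\pi,f_0,r)\gtrsim\Psi(N)$.

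**A random rollout of $f_0$.** Draw the following independently and uniformly:

- $x_0$ and an offset $o$ from $[-\rho/(12\Lambda),\rho/(12\Lambda)]$;
- the coordinates of $y_0$ and $w$ from $[0,\rho]$;
- ordinary labels $j_0,j_1,\dots$.

Start at $(x_0,y_0)$. At even times play $a_t=(u_{j_t}+o,w)$. At odd times replace $o$ by the offset that returns the first state coordinate to $x_0$. Since $\eta_a\le1/2$, all offsets and all $x_t$ are at most $\rho/2$ in absolute value.

Each $y_t$ is uniform on $[0,\rho]^{d_s-1}$ and independent of $(x_0,o,w,j_t)$. So at even times, $z_t=(s_t,a_t)$ has density bounded by a constant. Its $|\cdot|_*$-distance from the complement of its slab is at least $\eta_a\rho/2\ge\delta$. By (16), for small $\kappa$ it is also at distance at least $\delta$ from $X$ with probability at least $1/2$. Hence $\mathbb E\,b(z_t)\ge\delta/2$ at even times.

**The return gap.** Use the policies
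$$\pi_t(s):=a_t+q\min\{(x-x_t)_+/p,\ \rho/2\}\,e_1 .$$
Under $f_0$ they reproduce the rollout above. Under $f_1$ the actions stay in the same slabs, so $y_t$ is unchanged. Let $x_t'$ be the first state coordinate under $f_1$, and put $v_t:=\min\{(x_t'-x_t)/p,\rho/2\}$.

The square bracket defining $f_1$ has slope at least $1-2\eta_s\ge0$ in $x$ and at least $1-2\eta_a\ge0$ in $u$. Also $2p\eta_s+2q\eta_a\le1/(3T)$ by (15). By induction, $v_t\ge0$ and
$$v_{t+1}\ge\min\Big\{\frac\rho2,\ L\Big[\Big(1-\frac1{3T}\Big)v_t+b(z_t)\Big]\Big\}.$$
The return gap is at least $L_r\sum_t\gamma^tv_t$.

In the slow case, compare with the linear recursion with coefficient $\lambda$, as in Appendix A.4. It stays below $LE/4\le\rho/2$, so
$$\mathbb E\sum_t\gamma^tv_t\ge\frac{\gamma L}{1-\gamma\lambda}\cdot\frac\delta{2(1-\gamma^2)}\gtrsim\underline L\,W(E).$$
Some realization attains this bound.

In the fast case, let $t_0:=2\lceil24T\rceil$. For some realization, the values $b(z_t)$ at even times $t<t_0$ sum to at least $12T\delta=E$. Change the offset at the odd time $t_0-1$ so that $x_{t_0}=0$, and set $a_t=(u_\star,0)$ afterwards. Define the policies from this modified rollout. By (12), $v_{t_0}\ge E$. From then on, $v_{t+1}\ge\min\{\rho/2,Lv_t\}$. Hence $\sum_t\gamma^tv_t\ge\gamma^{t_0}\rho\,W(E)/2\gtrsim W(E)$.

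In both cases the gap is $\gtrsim\Psi(N)$ by (15). ∎

### A.8 Proof of Proposition 3

**Upper bound.** In a deterministic environment, every policy is matched by a fixed action sequence, which is a time-varying policy with $L_\pi=0$. Output a nearly optimal sequence for the model in Theorem 1. Its loss is at most twice the uniform return error, plus an arbitrarily small amount.

**Reward term.** Fix any $f$, set $\tilde r=0$, and let $r=\pm\varepsilon_{\rm rew}u$. The output has nonpositive return for one of the two signs, while the optimum is $\varepsilon_{\rm rew}/(1-\gamma)$.

**Dynamics term.** Use the construction of Appendix A.4 with $q=0$, with the term $\phi_a$ deleted, and with $r=L_r(x-x^*)$. The Lipschitz bounds and (18) remain valid, and $f_0$ no longer depends on the action or on $a^*$.

The grid of boxes is a product of state boxes and action boxes. Since $\ell_a=2\delta$, the number of action boxes is at least
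$$\frac h{8\delta}\ge\frac{24L_f}{\varepsilon_{\rm eff}}\ge\frac{24}{1-\gamma}.$$
Choose a state box for which at least three quarters of the products miss $X$. This fixes $s^*$, $f_0$, and $r$. Let $\hat\pi$ be the output on the observations $(f_0|_X,f_0,r)$.

Under $f_0$, the state is $s^*$ at all times $t\ge1$. Let $m:=\lceil1/(1-\gamma)\rceil$. Choose an action box whose product misses $X$ and which contains none of the actions that $\hat\pi$ plays at times $1,\dots,m$. Let its center be $a^*$. The same observations are valid for $f_1$, and under $f_1$ the policy $\hat\pi$ stays at $s^*$ through time $m+1$, with zero reward at times $1,\dots,m$.

Let $V$ be the optimal value of $s^*$ under $(f_1,r)$. The first reward and the first transition do not depend on the action, so the loss is at least
$$(\gamma-\gamma^{m+1})V\ge(1-1/e)\,\gamma V .$$
Playing $a^*$ forever and applying Appendix A.4 gives $\gamma V\gtrsim\Psi(N)$. Finally, the larger of the reward and dynamics lower bounds is at least half their sum. ∎
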